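\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\SLS}{\mathrm{SLS}}

\title{Row Minima and Nonnegativity Decision of Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\noindent\small {\bf Abstract}
Hou and Xu showed that, if the diameters in a self-similar subdivision sequence of the simplex $\T_n$ tend to zero, then the corresponding successive substitutions terminate positively for every form positive definite on $\T_n$, and negatively for every form indefinite on $\T_n$. This paper gives a short proof, for any number of variables and any degree $d$. We add a multiple of $(x_1+\cdots+x_n)^d$ to make the coefficients nonnegative, and then lower each entry of the substitution matrix to the minimum of its row. This bounds all the new coefficients at once, with no expansion, polar form or remainder estimate. It also says explicitly how small a subsimplex has to be, in terms of the coefficients of the form and a nonzero value that the form takes there.\\[2ex]
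{\bf Key words} Simplex subdivisions; Successive substitutions; Nonnegative forms; Doeblin's coefficient}

\section{Introduction}

Many questions in optimization and control ask whether a form (a real homogeneous polynomial) is nonnegative on $\mathbb{R}_+^n$, or equivalently on the standard simplex $\T_n$. One way to answer is to transform the form until its coefficients show its sign. P\'olya's Theorem \cite{HLP} does this by multiplication, and Yang's Successive Difference Substitution \cite{Yang} does it by linear changes of variables.

Yao \cite{Yao} proved that the weighted difference substitutions, which come from the barycentric subdivision, terminate for positive definite and for indefinite forms. Hou and Xu \cite[Theorems 4.1 and 5.1]{HX} extended both statements to every convergent self-similar subdivision sequence. This pair of statements is the result we reprove. The work in their proof is to show that, if $V$ is the vertex matrix of a small subsimplex, then the coefficients of $F(VX)$ take the sign of $F$.

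Several proofs of this step are known. Yao passes to the limit in infinite matrix products, and deduces convergence of coefficients from uniform convergence. Hou and Xu use a multinomial expansion, written out for three variables; Hou and Shao \cite{HS} estimate such an expansion term by term. Yao, Xu and Zhang \cite{YXZ} use Taylor's formula and bounds for all derivatives. The shortest earlier argument known to us expresses the coefficients through the polar (symmetric multilinear) form of $F$, and applies uniform continuity near the diagonal of $\T_n\times\cdots\times\T_n$. See Bundfuss and D\"ur \cite{BD} for quadratic forms, and Chen, Huang and Qi \cite[Theorem 4.3]{CHQ} for higher degrees.

Each of these proofs compares the coefficients with a value of $F$ at a point of the simplex, and must then control errors of unknown sign. This paper uses a point just below the simplex, namely the vector of row minima of $V$. Once $F$ is shifted to have nonnegative coefficients, every error term is nonnegative and can be dropped without being computed. For positive definite forms, the only analytic fact needed about $F$ is that it has a positive minimum on $\T_n$.

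For indefinite forms, the same inequality produces a substituted form whose coefficients are all negative. This is what the proof in \cite{HX} rests on, and it implies negative termination. Negative termination alone asks only for one negative value. It already has a direct proof by Yao, recalled in Section 5, which we do not claim to shorten.

Section 2 fixes the notation for subdivisions and row minima. Section 3 recalls the notion of termination and proves the one lemma we need. Sections 4 and 5 treat positive definite and indefinite forms, respectively. Section 6 contains two examples. No proof depends on a result quoted from the literature.

\section{Simplex subdivisions and their substitution matrices}

Throughout, $n\geq2$, forms have degree $d\geq 1$, and $X=(x_1,\ldots,x_n)^{\mathrm{Tr}}$ is a column vector. Put
\[
s=s(X)=x_1+\cdots+x_n,\qquad \T_n=\{X\in\mathbb{R}_+^n \mid s(X)=1\}.
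\]
A form is \emph{positive definite} on $\T_n$ if all its values there are positive, and \emph{indefinite} on $\T_n$ if it takes both signs there.

\subsection{Convergent subdivision sequences}

An $n\times n$ matrix $V=[v_{ij}]$ is \emph{column stochastic} if its columns lie in $\T_n$. Then $s(VX)=s(X)$, and $V\T_n$ is the convex hull of the columns. Its diameter in the maximum norm is
\[
\delta(V)=\max_{i,j,l}|v_{ij}-v_{il}|.
\]

Let $\T_n$ be subdivided into subsimplexes $A_1\T_n,\ldots,A_k\T_n$, with each $A_i$ column stochastic, and let $L$ be the set of substitutions $X\mapsto A_iX$. Write $\mathcal{A}_m$ for the set of products $A_{i_1}\cdots A_{i_m}$, which are again column stochastic. The sets $V\T_n$ with $V\in\mathcal{A}_m$ make up the $m$-th self-similar subdivision. Since $V\T_n=\bigcup_i VA_i\T_n$, they cover $\T_n$ for every $m$, and the numbers
\[
\delta_m=\max_{V\in\mathcal{A}_m}\delta(V)
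\]
do not increase with $m$.

\begin{definition}
The sequence of successive $L$-substitution sets is \emph{convergent} if $\delta_m\to0$.
\end{definition}

This agrees with the definition in \cite{HX}, because $\delta_m$ is monotone and the choice of norm does not matter.

\subsection{Row minima}

\begin{definition}
For a column stochastic matrix $V$, let
\[
u_i=\min_j v_{ij},\qquad U=U(V)=(u_1,\ldots,u_n)^{\mathrm{Tr}},\qquad \alpha=\alpha(V)=s(U).
\]
\end{definition}

If $Y\in V\T_n$, then $y_i$ is a convex combination of the entries in row $i$. This gives the first of the following estimates, and summing over $i$ gives the second:
\begin{equation}\label{near}
0\leq y_i-u_i\leq\delta(V),\qquad 0\leq 1-\alpha\leq n\,\delta(V).
\end{equation}

The number $\alpha$ is Doeblin's ergodicity coefficient. Splitting these minima off a stochastic matrix is a classical device for Markov chains; see \cite[Section 2]{CL}.

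\section{Termination and comparison of coefficients}

The next two definitions follow \cite{Yao,HX}.

\begin{definition}
A form $G$ is \emph{trivially positive} if it has no negative coefficient, and \emph{trivially negative} if $G(\frac1n,\ldots,\frac1n)<0$.
\end{definition}

\begin{definition}
Let $\SLS^{(m)}(F)=\{F(VX)\mid V\in\mathcal{A}_m\}$. The sequence $\{\SLS^{(m)}(F)\}_{m=1}^\infty$ is \emph{positively terminating} if one of its sets consists of trivially positive forms, and \emph{negatively terminating} if one of its sets contains a trivially negative form.
\end{definition}

Write $G\succeq H$ if $G-H$ has no negative coefficient. Every monomial of degree $d$ occurs in $s^d$ with a positive coefficient. Hence each form $F$ of degree $d$ satisfies $cs^d\pm F\succeq0$ for all large $c$. Also, if $F\succeq\varepsilon s^d$ with $\varepsilon>0$, then all coefficients of $F$ are positive. Here and below, ``all coefficients'' refers to all monomials of degree $d$, so that none is missing.

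\begin{lemma}\label{key}
Let $P\succeq0$ be a form of degree $d$, let $V$ be column stochastic, and let $U=U(V)$. Then
\[
P(VX)\succeq P(U)\,s^d.
\]
\end{lemma}

\begin{proof}
The coefficients of $P(VX)$ are sums of products of coefficients of $P$ and entries of $V$, all of which are nonnegative. So none of them increases when each $v_{ij}$ is lowered to $u_i\geq0$. This lowering turns $VX$ into $sU$, and $P(sU)=P(U)s^d$.
\end{proof}

\section{Decision of positive definite forms}

Positive termination certifies that $F\geq0$ on $\T_n$, since the subsimplexes cover $\T_n$. When is such a certificate sure to appear?

\begin{theorem}\label{pos}
Suppose that the sequence of successive $L$-substitution sets is convergent and that the form $F$ is positive definite on $\T_n$. Then, for all large $m$, every form in $\SLS^{(m)}(F)$ has all coefficients positive. In particular, $\{\SLS^{(m)}(F)\}_{m=1}^\infty$ is positively terminating.
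\end{theorem}

\begin{proof}
Let $d=\deg F$ and $\lambda=\min_{\T_n}F>0$. Choose $c>0$ with $P=cs^d+F\succeq0$. By homogeneity, $P\geq(c+\lambda)s^d$ at every point of $\mathbb{R}_+^n$. For $V\in\mathcal{A}_m$, the identity $s(VX)=s(X)$ and Lemma \ref{key} give
\begin{equation}\label{lower}
F(VX)=P(VX)-cs^d\succeq\bigl(P(U)-c\bigr)s^d\succeq\bigl((c+\lambda)\alpha^d-c\bigr)s^d.
\end{equation}
By (\ref{near}), $\alpha\geq1-n\delta_m$, and this bound tends to $1$. So for all large $m$ we have $(c+\lambda)\alpha^d>c$ for every $V\in\mathcal{A}_m$.
\end{proof}

Theorem \ref{pos} is Theorem 4.1 of \cite{HX} together with its Corollary 4.1. (The word ``negatively'' in that theorem is a misprint for ``positively'', as its proof shows.)

The ingredients have earlier sources. The identity $F(sY)=F(Y)s^d$ is central in \cite{Yao,HX}. The closest proof is that of Yao, Xu and Zhang \cite{YXZ}, who use the form $cs^d-F$ to bound derivatives, and then compare Taylor terms with $s^d$ coefficientwise. Bounding the values of an increasing function at the lower corner of a box is standard in monotonic optimization \cite{Tuy}. Our step is to apply such a bound to the coefficients, at the point $U$, which makes the expansion unnecessary.

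\section{Decision of indefinite forms}

Negative termination exhibits a point of $\T_n$ at which $F$ is negative. To see that such a point is always found when there is one, we apply the same lemma to $cs^d-F$.

\begin{theorem}\label{neg}
Suppose that the sequence of successive $L$-substitution sets is convergent and that the form $F$ takes a negative value on $\T_n$, as every indefinite form does. Then, for all large $m$, some form in $\SLS^{(m)}(F)$ has all coefficients negative. In particular, $\{\SLS^{(m)}(F)\}_{m=1}^\infty$ is negatively terminating.
\end{theorem}

\begin{proof}
Let $d=\deg F$, take $Y\in\T_n$ with $F(Y)<0$, and choose $c>0$ with $Q=cs^d-F\succeq0$. For any column stochastic $V$, Lemma \ref{key} gives
\begin{equation}\label{upper}
-F(VX)=Q(VX)-cs^d\succeq\bigl(Q(U)-c\bigr)s^d.
\end{equation}
For each $m$, take $V_m\in\mathcal{A}_m$ with $Y\in V_m\T_n$. By (\ref{near}), $U(V_m)\to Y$, so $Q(U(V_m))-c\to-F(Y)>0$. Thus, for all large $m$, all coefficients of $F(V_mX)$ are negative, and so is its value at $(\frac1n,\ldots,\frac1n)$.
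\end{proof}

If only the last sentence of the theorem is wanted, it is enough to note that the barycenter of $V_m\T_n$ tends to $Y$. This is Yao's argument \cite{Yao}, given there for the barycentric subdivision.

The proof of the result of Hou and Xu is now complete. Self-similarity played no part, so both theorems hold for any sequence of subdivisions whose largest diameters tend to zero. The columns of $V$ may also be rescaled by positive numbers, since this changes the sign of no coefficient of $F(VX)$.

Inequality (\ref{upper}) also gives an explicit size for the subsimplex.

\begin{corollary}\label{size}
Let $F$ be a form of degree $d$, and let $c>0$ satisfy $cs^d\pm F\succeq0$. If $V$ is column stochastic, $Y\in V\T_n$, and
\[
\delta(V)<\frac{|F(Y)|}{2ndc},
\]
then all coefficients of $F(VX)$ have the sign of $F(Y)$.
\end{corollary}

\begin{proof}
Replacing $F$ by $-F$ if necessary, assume $F(Y)<0$. Let $P=cs^d+F$ and $Q=cs^d-F$. Since $P\succeq0$ and $0\leq u_i\leq y_i$, we have $P(U)\leq P(Y)=c+F(Y)$. Hence
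\[
Q(U)-c=2c\alpha^d-P(U)-c\geq|F(Y)|-2c(1-\alpha^d).
\]
The right side is positive, because $1-\alpha^d\leq d(1-\alpha)\leq nd\,\delta(V)$. Now apply (\ref{upper}).
\end{proof}

Theorem 1 of \cite{YXZ} is this statement, for the least admissible $c$, with $n(n+1)\cdots(n+d-1)$ in place of $2n$. So Corollary \ref{size} improves it for every $d\geq2$. We do not claim that the bound is optimal.

\section{Examples}

The first example turns (\ref{lower}) into a number of steps. The second concerns the hypothesis of convergence.

\medskip
\textbf{Example 1.} The weighted difference substitution matrices are the row permutations of the matrix with entries $1/j$ for $i\leq j$ and $0$ for $i>j$. Each has $\alpha=1/n$. For column stochastic $V$ and $A$ there is the known inequality \cite{CL}
\[
1-\alpha(VA)\leq\bigl(1-\alpha(V)\bigr)\bigl(1-\alpha(A)\bigr).
\]
To check it, subtract $U(V)$ from each column of $V$. This leaves a nonnegative matrix $R$ with column sums $1-\alpha(V)$. Every column of $VA$ is entrywise at least $U(V)+R\,U(A)$, and the entries of this vector sum to $\alpha(V)+(1-\alpha(V))\alpha(A)$.

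After $m\geq1$ weighted difference substitutions we therefore have
\[
1-\alpha^d\leq d\,(1-1/n)^m<d\,e^{-m/n}.
\]
Let $F$ have degree $d$ and minimum $\lambda>0$ on $\T_n$, and let $c>0$ satisfy $cs^d+F\succeq0$. By (\ref{lower}), every form in $\SLS^{(m)}(F)$ has all coefficients positive as soon as
\[
m\geq n\ln\bigl(d\,(1+c/\lambda)\bigr).
\]

\medskip
\textbf{Example 2.} Theorem 2.2 of \cite{HX} asserts that a self-similar subdivision sequence converges exactly when no subsimplex of the first subdivision has a whole edge of $\T_n$ among its edges. We have not used this criterion, and the condition is in fact not sufficient. Let $T_1,T_2,T_3$ be the coordinate vertices of $\T_3$, and let
\[
B=(0,\tfrac23,\tfrac13),\quad C=(0,\tfrac13,\tfrac23),\quad D=(\tfrac12,\tfrac12,0),\quad E=(\tfrac12,0,\tfrac12).
\]
The triangles $T_1BC$, $T_1DB$, $DT_2B$, $T_1EC$, $ET_3C$ subdivide $\T_3$, and none contains two of $T_1,T_2,T_3$. With its vertices in the order written, the first triangle has the matrix
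\[
A=\begin{bmatrix}1&0&0\\[2pt] 0&\frac23&\frac13\\[2pt] 0&\frac13&\frac23\end{bmatrix}.
\]
The first row of $A^m$ is $(1,0,0)$, so $\delta_m=1$ for all $m$. This does not affect Theorems \ref{pos} and \ref{neg}, which assume convergence itself, as do their counterparts in \cite{HX}.

\end{document}
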